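\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\wt}{\widetilde}
\newcommand{\dtv}{d_{TV}}
\newcommand{\ind}{\perp\!\!\!\perp}

\begin{document}

\title[Exact conditional independence knockoffs]{Exact conditional independence knockoffs for every density, and their sharp stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be a $p$-variate random vector with law $\mu$. Each representation of $\mu$ as a mixture of product measures yields a knockoff copy $\wt X$ of $X$, called a conditional independence knockoff (CIK). Dreassi, Leisen, Pratelli and Rigo proved that an absolutely continuous $\mu$ can be approximated in total variation by laws having a nondegenerate CIK. Our first result removes the approximation. Every absolutely continuous $\mu$ has an exact CIK such that $(X,\wt X)$ has a density. This density is given by an explicit series and is positive on the largest set allowed to any knockoff. Our second result measures the distance between approximate and exact CIKs. If $\mu$ is known up to $\epsilon$ in total variation, the worst distance from an approximate CIK law to the nearest exact one is $1-\exp(-p\,\epsilon^{1/(p-1)})$ up to universal factors. The factors tend to $1$ as $p\to\infty$, uniformly in $\epsilon$. Finally, we characterize the approximating class used by Dreassi et al. and show that, although dense, it is meagre.
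\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $Y$ be a real response variable and $X=(X_1,\ldots,X_p)$, $p\ge2$, a vector of covariates. The covariate $X_i$ is {\em null} if $Y\ind X_i\mid X_{-i}$, where $X_{-i}$ collects the other covariates. The knockoff procedure \cite{BC15}, \cite{CFJL18} looks for the non-null covariates while controlling the false discovery rate. It compares $X$ with a {\em knockoff copy}, that is, a vector $\wt X=(\wt X_1,\ldots,\wt X_p)$ such that

\begin{itemize}
\item[(i)] for each $i$, exchanging $X_i$ and $\wt X_i$ does not change the law of $(X,\wt X)$;
\item[(ii)] $\wt X\ind Y\mid X$.
\end{itemize}

\noindent If $\wt X$ is sampled without using $Y$, then (ii) holds. The task is thus to find a joint law which satisfies (i), has the prescribed marginal $\mu=\Law(X)$, and does not degenerate, as the useless choice $\wt X=X$ does. Throughout, $\Law(U)$ denotes the law of $U$, and ``absolutely continuous'' and ``a.e.'' refer to Lebesgue measure unless another measure is named.

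\subsection{Knockoffs from a latent variable}

Suppose $X_1,\ldots,X_p$ are conditionally independent given some $Z$. A second draw from $\Law(X\mid Z)$ is then a knockoff; see \cite[Th. 12]{JSPI} and the earlier paper \cite{GGZ}. Following \cite{DLPR}, we call it a {\em conditional independence knockoff} (CIK).

\medskip

\noindent Only the conditional laws $\Law(X_i\mid Z)$ matter, so we take them as the latent variable. Let $\Q$ be the space of probability measures on $\R$, with the weak topology. For $q=(q_1,\ldots,q_p)\in\Q^p$ and a finite measure $\gamma$ on $\Q^p$, put
$$\pi_q=q_1\times\ldots\times q_p,\qquad\mu_\gamma=\int\pi_q\,\gamma(dq),\qquad\lambda_\gamma=\int(\pi_q\times\pi_q)\,\gamma(dq).$$
The possible joint laws of $X\sim\mu$ and a CIK of $X$ form the convex set
$$\K(\mu)=\bigl\{\lambda_\gamma:\mu_\gamma=\mu\bigr\}.$$
It always contains $\Law(X,X)$. To rule out this degeneracy, Dreassi, Leisen, Pratelli and Rigo \cite{DLPR} consider the class $\mathcal P_0$ of the laws $\mu_\gamma$ such that $q_1,\ldots,q_p$ are absolutely continuous for $\gamma$-almost all $q$. Their main result \cite[Th. 3--4]{DLPR} is that $\mathcal P_0$ is weakly dense among all laws on $\R^p$ and that, for absolutely continuous $\mu$ and $\epsilon>0$,
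\begin{equation}\label{source}
\dtv(\mu,\mu_0)<\epsilon\quad\text{for some }\mu_0\in\mathcal P_0.
\end{equation}
Here, $\dtv(\mu,\mu_0)=\sup_A|\mu(A)-\mu_0(A)|$. When $\mu$ has a Lipschitz density, they give $\mu_0$ explicitly as a Gaussian smoothing of $\mu$. They propose to use a CIK of $\mu_0$ in place of a knockoff of $\mu$. This leaves three questions.

\begin{itemize}
\item Does $\mu$ itself have a nondegenerate CIK?
\item Is the joint law of a CIK of $\mu_0$ close to that of some CIK of $\mu$?
\item Which laws belong to $\mathcal P_0$?
\end{itemize}

\noindent Some partial answers to the first question can be drawn from the literature. The dyadic decomposition of Li and El Gamal \cite{LEG}, designed for distributed simulation, writes a density exactly as a mixture of uniform densities on cubes whenever its hypograph has null boundary. Hence $\mathcal P_0$ contains all laws with an a.e. continuous density. For an arbitrary density, the {\em Sequential Conditional Independent Pairs} algorithm (SCIP) of \cite{CFJL18} gives an exact knockoff with a joint density, but this knockoff need not be a CIK (Example \ref{scip}). One can also build finitely many simultaneous knockoffs \cite{GZ} and resample among them, as in the finite de Finetti theorem \cite{DF}. This gives a CIK, but one with $P(X_i=\wt X_i)>0$.

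\medskip

\noindent As regards the second question, the effect of a misspecified $\mu$ on the false discovery rate is studied in \cite{BCS20}, and couplings of approximate and exact knockoffs are built for specific models in \cite{FGL}. We know of no earlier result on the stability of $\K(\mu)$.

\subsection{Content of this paper}

We answer the three questions.

\medskip

\noindent Theorem \ref{exact} states that {\em every} absolutely continuous $\mu$ has an exact CIK with $\Law(X,\wt X)$ absolutely continuous. Thus the nondegeneracy obtained from \eqref{source} is available with $\epsilon=0$, with an explicit formula, and with no assumption on the density. Absolute continuity of $\mu$ is clearly necessary for this conclusion.

\medskip

\noindent Theorem \ref{stable} concerns arbitrary laws $\mu$ and $\mu_0$. If $\dtv(\mu,\mu_0)\le\epsilon$, each element of $\K(\mu_0)$ is within $25\,p\,\epsilon^{1/(p-1)}$ of $\K(\mu)$. The dependence on both $p$ and $\epsilon$ is optimal, and we find the exact asymptotic form of the worst case as $p\to\infty$. By Theorem \ref{regular}, in the absolutely continuous case the nearby exact CIK can be taken nondegenerate at no extra cost.

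\medskip

\noindent Theorem \ref{char} describes $\mathcal P_0$ through the level sets of the density. It also shows that $\mathcal P_0$ is meagre. So, for most densities in the sense of Baire, no decomposition with absolutely continuous components exists, dyadic or otherwise, and Theorem \ref{exact} has to use singular ones.

\medskip

\noindent These results concern existence, structure and stability. We make no claim of computational efficiency or of finite-sample power.

\begin{ex}\label{scip}\textbf{(SCIP need not give a CIK).}
Let $X$ be bivariate normal with unit variances and correlation $r$, where $0<|r|<1$. SCIP draws $\wt X_1$ from $\Law(X_1\mid X_2)$ and then $\wt X_2$ from $\Law(X_2\mid X_1,\wt X_1)$. The matrix $\bigl(\mathrm{cov}(X_i,\wt X_j)\bigr)$ has off-diagonal entries $r$ and diagonal entries $r^2$ and $c$, for some $c<1$. Its determinant is negative. For a CIK, this matrix is the covariance matrix of $E(X\mid Z)$, and so it is positive semidefinite.
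\end{ex}

\section{Theoretical results}

\noindent For $x,\wt x\in\R^p$ and $S\subset\{1,\ldots,p\}$, let $x^S$ be the point with coordinates $\wt x_i$ for $i\in S$ and $x_i$ for $i\notin S$. We call such points the {\em hybrids} of $x$ and $\wt x$. If $\wt X$ is a knockoff, each hybrid of $X$ and $\wt X$ has law $\mu$. Therefore, if $\mu$ has density $f$, the pair $(X,\wt X)$ belongs a.s. to
$$G_f=\bigl\{(x,\wt x):f(x^S)>0\text{ for all }S\bigr\}.$$
Say that $\lambda\in\K(\mu)$ is {\em regular} if it has a density which is positive a.e. on $G_f$. A regular $\lambda$ dominates every absolutely continuous knockoff law with marginal $\mu$. If $f>0$, it is equivalent to Lebesgue measure on $\R^{2p}$.

\subsection{Every density has an exact CIK}

Let $g(s,z)$ be a probability density, where $s\in\R$ is one coordinate and $z$ collects the others. To {\em split} $s$ means to replace $g$ by the probability density
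\begin{equation}\label{split}
g'(s_0,s_1,z)=\frac{g(s_0,z)\,g(s_1,z)}{\int g(s,z)\,ds},
\end{equation}
with $g'=0$ where the denominator is $0$ or $\infty$. The two {\em children} $s_0$ and $s_1$ are conditionally independent copies of $s$ given $z$. This is the basic step of SCIP, which splits each coordinate once. We go on splitting the children, so that each covariate grows into a binary tree.

\medskip

\noindent Precisely, we define the density $f_k$ of an array
$$U^k=\bigl(U^k_{i,w}:1\le i\le p,\ w\in\{0,1\}^k\bigr)$$
by recursion. Let $f_0=f$. To get $f_{k+1}$ from $f_k$, split the $p\,2^k$ coordinates one at a time, in lexicographic order, and label the children of $(i,w)$ by $(i,w0)$ and $(i,w1)$.

\medskip

\noindent Next, consider pairs $w=(w_1,\ldots,w_p)$ and $\wt w=(\wt w_1,\ldots,\wt w_p)$ with $w_i,\wt w_i\in\{0,1\}^k$. Let $D_k$ be the set of those pairs such that $w_i\ne\wt w_i$ for all $i$ while, for some $i$, the first $k-1$ digits of $w_i$ and $\wt w_i$ agree. For $(w,\wt w)\in D_k$, let $f_k^{w,\wt w}$ be the density of
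$$\bigl(U^k_{1,w_1},\ldots,U^k_{p,w_p},U^k_{1,\wt w_1},\ldots,U^k_{p,\wt w_p}\bigr),$$
which is a marginal of $f_k$.

\begin{thm}\label{exact}
Let $\mu$ be any probability measure on $\R^p$ with a density $f$. There is a probability measure $\gamma$ on $\Q^p$ such that
\begin{itemize}
\item[(a)] $\mu_\gamma=\mu$;
\item[(b)] $\int\pi_q^n\,\gamma(dq)$ is absolutely continuous on $\R^{np}$ for every $n\ge1$, where $\pi_q^n$ is the product of $n$ copies of $\pi_q$;
\item[(c)] $\lambda_\gamma$ is regular, with density
\begin{equation}\label{series}
f^*(x,\wt x)=\sum_{k=1}^\infty4^{-kp}\sum_{(w,\wt w)\in D_k}f_k^{w,\wt w}(x,\wt x).
\end{equation}
\end{itemize}
\end{thm}

\noindent The proofs of Theorems \ref{exact}, \ref{stable} and \ref{regular} are in the Supplement. By (b), one latent variable yields infinitely many simultaneous knockoffs, any finite number of which have a joint density with $X$. It also follows that the $q_i$ are $\gamma$-a.s. non-atomic. In this respect, Theorem \ref{exact} is a version for measures of the classical fact that a planar set of positive measure contains a product of perfect sets \cite{EGG}.

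\medskip

\noindent Although the series \eqref{series} is infinite, $\wt X$ can be sampled given $X=x$ in finitely many steps. Draw independent sequences $W_i$ and $\wt W_i$ of fair bits, up to the first length $\tau$ at which $W_i\ne\wt W_i$ for all $i$. Start from $U^0=x$ and perform the splits up to level $\tau$. At each split, one child inherits the value of the parent and the other is drawn from the conditional density in \eqref{split}. Along the path $W_i$, the heir is the child lying on $W_i$, so that $U^\tau_{i,W_i}=x_i$. Return $\wt X_i=U^\tau_{i,\wt W_i}$. This takes $p\,(2^\tau-1)$ univariate draws, and $P(\tau>k)\le p\,2^{-k}$. As with SCIP, the conditional densities may be expensive to evaluate.

\begin{ex}\textbf{(A regular CIK hides no covariate).}
If $X_i$ is null, exchanging $X_i$ and $\wt X_i$ preserves $\Law(X,\wt X,Y)$; see \cite{CFJL18}. A non-null covariate with the same symmetry would be invisible to the knockoff procedure, whatever the sample size. If $\Law(X,\wt X)$ is regular, there is no such covariate, for any response $Y$.

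To see this, let $\kappa(x)=\Law(Y\mid X=x)$. The symmetry and regularity imply $\kappa(x)=\kappa(x^{\{i\}})$ a.e. on $G_f$. If $X_i$ is not null, the set
$$N=\bigl\{(x,\wt x_i):f(x)\,f(x^{\{i\}})>0,\ \kappa(x)\ne\kappa(x^{\{i\}})\bigr\}$$
has positive measure. Hence, for a set of $(x_i,\wt x_i)$ of positive measure, the section $N'\subset\R^{p-1}$ of $N$ fills a proportion greater than $1-2^{-p}$ of some cube. With probability at least $1/2$, two independent uniform points of this cube have all their $2^{p-1}$ hybrids in $N'$. Thus $\{(x,\wt x)\in G_f:(x,\wt x_i)\in N\}$ has positive measure, which is a contradiction.
\end{ex}

\subsection{The distance between approximate and exact CIKs}

For $0<\epsilon\le1$, define
$$\omega_p(\epsilon)=\sup\Bigl\{\,\inf_{\lambda\in\K(\mu)}\dtv(\lambda_0,\lambda):\ \dtv(\mu,\mu_0)\le\epsilon,\ \lambda_0\in\K(\mu_0)\Bigr\},$$
where $\mu$ and $\mu_0$ range over all probability measures on $\R^p$. Define also
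$$\psi_p(\epsilon)=1-\exp\bigl(-p\,\epsilon^{1/(p-1)}\bigr).$$

\begin{thm}\label{stable}
For all $p\ge2$ and $0<\epsilon\le1$, one has $\omega_p(\epsilon)\le25\,p\,\epsilon^{1/(p-1)}$ and
$$\frac{\psi_p(\epsilon)}{300}\le\omega_p(\epsilon)\le40\,\psi_p(\epsilon).$$
Moreover,
$$\lim_{p\to\infty}\ \sup_{0<\epsilon\le1}\,\Bigl|\frac{\omega_p(\epsilon)}{\psi_p(\epsilon)}-1\Bigr|=0.$$
The lower bounds hold even if $\mu_0$ is required to be uniform on $[0,1]^p$, $\lambda_0$ to be $\mu_0\times\mu_0$, and $\mu$ to have a $C^\infty$ density.
\end{thm}

\begin{thm}\label{regular}
Let $\mu$ be absolutely continuous and let $\K_r(\mu)$ be the set of regular elements of $\K(\mu)$. For each absolutely continuous probability measure $\lambda_0$ on $\R^{2p}$,
$$\inf_{\lambda\in\K_r(\mu)}\dtv(\lambda_0,\lambda)=\inf_{\lambda\in\K(\mu)}\dtv(\lambda_0,\lambda).$$
In addition, $\K_r(\mu)$ is weakly dense in $\K(\mu)$.
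\end{thm}

\noindent In particular, take any $\mu_0$ as in \eqref{source} and any CIK of $\mu_0$ with absolutely continuous components. Its joint law is at distance at most $25\,p\,\epsilon^{1/(p-1)}$ from $\K_r(\mu)$. Also, if $\mu$ has finite second moments, $\mathrm{cov}(X_i,\wt X_i)$ is weakly continuous on $\K(\mu)$, because the marginals are fixed. Requiring regularity therefore does not change the infimum of the mean absolute correlation over the CIKs of $\mu$.

\medskip

\noindent We add two remarks. First, the exponent $1/(p-1)$ is due to conditional independence. For unrestricted knockoffs, the corresponding distance is at most $2^p\epsilon$. To check this, write $\mu\wedge\mu_0=(1-h)\,\mu_0$, multiply $\lambda_0$ by $\prod_S(1-h(x^S))$, and put the missing part of $\mu$ on the diagonal. With $\epsilon=3^{-p}$, this bound tends to $0$, whereas $\omega_p(3^{-p})\to1$.

\medskip

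\noindent Second, $\K(\mu)$ is closed (Lemma \ref{compact}). By Theorem \ref{stable}, a knockoff law for $\mu$ which is not in $\K(\mu)$ cannot be a total variation limit of CIK laws, whatever their marginals. Thus the smoothed pair in the last remark of \cite[Sect. 2.1]{DLPR}, which approximates a general knockoff pair, need not be a CIK pair.

\subsection{A characterization of $\mathcal P_0$}

By a {\em rectangle} we mean a product $A_1\times\ldots\times A_p$ of Borel subsets of $\R$. Condition (b) below is a one-sided analogue of the virtual continuity of Vershik, Zatitskiy and Petrov \cite{VZP}, who prove that kernels of nuclear operators are virtually continuous. The last part of the proof uses a classical way of building large sets with no large rectangles; see \cite{EO} for related results.

\begin{thm}\label{char}
If $\mu$ has density $f$, the following are equivalent:
\begin{itemize}
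\item[(a)] $\mu\in\mathcal P_0$;
\item[(b)] for each $t\ge0$, the set $\{f>t\}$ agrees a.e. with a countable union of rectangles;
\item[(c)] $\mu$ is a countable mixture of uniform distributions on rectangles.
\end{itemize}
Moreover, $\mathcal P_0$ is meagre in the complete metric space of absolutely continuous laws on $\R^p$ with the distance $\dtv$.
\end{thm}

\begin{proof}
(a) $\Rightarrow$ (b). Let $\mu=\mu_\gamma$ as in the definition of $\mathcal P_0$, and choose densities $g_i(\cdot,q)$ of $q_i$ which are jointly Borel. We may assume $f(x)=\int\prod_ig_i(x_i,q)\,\gamma(dq)$. The map $\phi_{i,n}(s)=g_i(s,\cdot)\wedge n$ is Borel from $\R$ into the separable space $L^p(\gamma)$. By H\"older's inequality, $\Phi(u_1,\ldots,u_p)=\int\prod_iu_i\,d\gamma$ is continuous on $L^p(\gamma)^p$. Hence $\{\Phi>t\}$ is a countable union of products of open sets. It remains to note that, by monotone convergence,
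$$\{f>t\}=\bigcup_n\bigl\{x:\Phi\bigl(\phi_{1,n}(x_1),\ldots,\phi_{p,n}(x_p)\bigr)>t\bigr\}.$$

\noindent (b) $\Rightarrow$ (c). Applying (b) to the rational $t$, we get $f=\sup_ja_j1_{R_j}$ a.e., for some constants $a_j\ge0$ and rectangles $R_j$. Each increment of the sequence $\max_{j\le n}a_j1_{R_j}$ is nonnegative and is constant on the cells of a finite partition into rectangles. Adding the increments, we write $f$ as a countable nonnegative combination of indicators of rectangles. Now discard the terms with integral $0$ and normalize the others.

\medskip

\noindent (c) $\Rightarrow$ (a) is immediate.

\medskip

\noindent For the last claim, let $\mathcal F_n$ be the set of laws whose density satisfies $n\,f(x)\ge\prod_iu_i(x_i)$ a.e., for some functions $0\le u_i\le1_{[-n,n]}$ with $\int u_i\ge1/n$. By (c), $\mathcal P_0\subset\bigcup_n\mathcal F_n$. The admissible $u_i$ form a weakly compact subset of $L^2[-n,n]$, and weak convergence of each factor implies weak convergence of $\prod_iu_i(x_i)$ in $L^2([-n,n]^p)$. Hence $\mathcal F_n$ is closed.

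Given an absolutely continuous $\mu$ and $\eta\in(0,1)$, take a dense open set $O\subset\R$ such that $C=\{x:x_1-x_2\in O\}$ has $\mu(C)<\eta$. Then $\mu'=\mu(\cdot\mid C^c)$ is within $\eta$ of $\mu$. For admissible $u_i$, the function $z\mapsto\int u_1(z+s)\,u_2(s)\,ds$ is continuous, nonnegative and not identically zero, so its integral over $O$ is positive. Thus $\int_C\prod_iu_i(x_i)\,dx>0$ while $\mu'(C)=0$. It follows that $\mu'\notin\mathcal F_n$, and $\mathcal F_n$ has empty interior.
\end{proof}

\section*{Supplement}

\noindent It remains to prove Theorems \ref{exact}, \ref{stable} and \ref{regular}. We start with a standard fact.

\begin{lem}\label{compact}
For each probability measure $\mu$ on $\R^p$, the set $\Gamma(\mu)=\{\gamma:\mu_\gamma=\mu\}$ is weakly compact, and $\gamma\mapsto\int\pi_q^n\,\gamma(dq)$ is weakly continuous for each $n$. In particular, $\K(\mu)$ is weakly compact.
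\end{lem}

\begin{proof}
Since $q\mapsto\pi_q^n$ is continuous, so is $\gamma\mapsto\int\pi_q^n\,\gamma(dq)$, and $\Gamma(\mu)$ is closed. Given $\eta>0$ and $X\sim\mu$, take compact sets $C_j\subset\R$ with $\sum_iP(X_i\notin C_j)\le\eta\,4^{-j}$. The set
$$\Bigl\{q:\sum_iq_i(C_j^c)\le2^{-j}\text{ for all }j\ge1\Bigr\}$$
is compact by Prokhorov's theorem. By Markov's inequality, it has measure at least $1-\eta$ under each $\gamma\in\Gamma(\mu)$. Hence $\Gamma(\mu)$ is tight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Integrating either child out of \eqref{split} gives back $g$. Choose a digit $c(i,w)$ for each coordinate $(i,w)$ of $U^k$, and integrate the children not chosen out of $f_{k+1}$, in the reverse order of splitting. This undoes the splits one by one, so that
\begin{equation}\label{consistent}
\bigl(U^{k+1}_{i,\,w\,c(i,w)}:1\le i\le p,\ w\in\{0,1\}^k\bigr)\sim U^k.
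\end{equation}

Let $\gamma_k$ be the law of the random element of $\Q^p$ with components
$$2^{-k}\sum_{w\in\{0,1\}^k}\delta_{U^k_{i,w}},\qquad i=1,\ldots,p.$$
Fix $n$. Let $W=(W_{ij}:i\le p,\,j\le n)$ be independent infinite sequences of fair bits, independent of the arrays, and let $W_{ij}|k$ denote the first $k$ digits of $W_{ij}$. Then $\int\pi_q^n\,\gamma_k(dq)$ is the law of
$$T^k=\bigl(U^k_{i,\,W_{ij}|k}:i\le p,\ j\le n\bigr).$$
If $n=1$, then \eqref{consistent} gives $T^k\sim\mu$. Thus $\gamma_k\in\Gamma(\mu)$ and, by Lemma \ref{compact}, a subsequence of $(\gamma_k)$ converges to some $\gamma\in\Gamma(\mu)$. This proves (a).

\medskip

\noindent For $n\ge2$, let $\tau$ be the first $k$ such that, for every $i$, the words $W_{i1}|k,\ldots,W_{in}|k$ are distinct. Then $P(\tau>k)\le p\binom n2 2^{-k}$. Condition on $W$ and let $k\ge\tau$. The entries of $T^k$ are distinct coordinates of $U^k$, so $\Law(T^k\mid W)$ is absolutely continuous. Moreover, $T^{k+1}$ consists of exactly one child of each of these coordinates. By \eqref{consistent}, $\Law(T^{k+1}\mid W)=\Law(T^k\mid W)$. Hence $\Law(T^k)$ converges in total variation to the absolutely continuous law $E\bigl\{\Law(T^\tau\mid W)\bigr\}$. By Lemma \ref{compact}, this limit is $\int\pi_q^n\,\gamma(dq)$. This proves (b).

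\medskip

\noindent For $n=2$, one has $\tau=k$ if and only if the prefixes of length $k$ form an element of $D_k$, and each such element has probability $4^{-kp}$. This gives \eqref{series}. Keeping only the term with $k=1$, $w=(0,\ldots,0)$ and $\wt w=(1,\ldots,1)$, we get $f^*\ge4^{-p}f_1$, where the children of the $i$-th coordinate are now called $x_i$ and $\wt x_i$.

In \eqref{split}, the denominator is finite and positive for a.e. $(s,z)$ such that $g(s,z)>0$. So $g'>0$ a.e. on the set where $g(s_0,z)\,g(s_1,z)>0$. By induction on $i$, the density obtained from $f$ after $i\le p$ splits is positive a.e. on the set where $f(x^S)>0$ for all $S\subset\{1,\ldots,i\}$. Taking $i=p$ gives $f_1>0$ a.e. on $G_f$, and (c) follows.
\end{proof}

\medskip

\noindent For finite measures $\sigma$ and $\sigma'$ on the same space, let
$$\Delta(\sigma,\sigma')=\sup_C\,\bigl\{\sigma(C)-\sigma'(C)\bigr\}.$$
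This quantity satisfies the triangle inequality, is jointly convex, decreases when $\sigma'$ increases, and equals $\dtv$ for probability measures. It is unchanged if we take the product of both measures with the same probability measure.

\medskip

\noindent The main step towards Theorem \ref{stable} is a linear bound for $p=2$. Regard $h$ below as a weighted graph of conflicts. We sample points with intensity inversely proportional to their degree and settle each conflict in favour of the larger degree. This rule is borrowed from Luby's algorithm for independent sets \cite{LUBY}. We then reweight the points so that the marginal is exactly right.

\begin{lem}\label{two}
Let $\alpha,\beta\in\Q$, let $h:\R^2\to[0,1]$ be Borel, and put $\pi=\alpha\times\beta$ and $\rho=\int h\,d\pi$. There is a finite measure $\gamma$ on $\Q^2$ such that
$$\mu_\gamma=(1-h)\,\pi\qquad\text{and}\qquad\Delta(\pi\times\pi,\,\lambda_\gamma)\le50\,\rho.$$
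If $\alpha$, $\beta$ and $h$ depend measurably on a parameter, with $h$ jointly measurable, then $\gamma$ can be chosen to depend measurably on it.
\end{lem}

\begin{proof}
If $\rho=0$, take the point mass at $(\alpha,\beta)$. Suppose $\rho>0$. We use two facts about a Poisson process $\xi$ with finite intensity $\nu$; see \cite[Ch. 3--4]{LP}. First,
$$E\prod_{x\in\xi}\phi(x)=\exp\int(\phi-1)\,d\nu\qquad\text{for }0\le\phi\le1.$$
Second, for $\Phi\ge0$, the Mecke formula states that
$$E\sum_{x_1,\ldots,x_n\in\xi}^{\ne}\Phi(x_1,\ldots,x_n,\xi)=\int E\,\Phi\Bigl(x_1,\ldots,x_n,\xi+\sum_j\delta_{x_j}\Bigr)\,\nu^n(dx).$$
Points are counted with multiplicity, and the sum is over $n$-tuples of distinct points, which may share a location.

\medskip

\noindent{\em Construction.} Put
\begin{gather*}
r(x)=\rho+\int h(x,y)\,\beta(dy),\qquad s(y)=\rho+\int h(x,y)\,\alpha(dx),\\
h_1(x,y)=h(x,y)\,1_{\{r(x)\le s(y)\}},\qquad h_2=h-h_1,\\
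\alpha^*(dx)=\frac{\alpha(dx)}{4\,r(x)},\qquad\beta^*(dy)=\frac{\beta(dy)}{4\,s(y)}.
\end{gather*}
Then $(1-h_1)(1-h_2)=1-h$ and $\int r\,d\alpha=\int s\,d\beta=2\rho$. Since $s(y)\ge r(x)$ where $h_1>0$, and $r(x)\ge s(y)$ where $h_2>0$,
\begin{equation}\label{quarter}
\int h_1(x,y)\,\beta^*(dy)\le\frac14\qquad\text{and}\qquad\int h_2(x,y)\,\alpha^*(dx)\le\frac14.
\end{equation}
Let $\xi$ and $\zeta$ be independent Poisson processes with the finite intensities $\alpha^*$ and $\beta^*$. Define
\begin{gather*}
u(x)=\exp\Bigl\{\int h_1(x,y)\,\beta^*(dy)\Bigr\}\prod_{y\in\zeta}\bigl(1-h_1(x,y)\bigr),\\
v(y)=\exp\Bigl\{\int h_2(x,y)\,\alpha^*(dx)\Bigr\}\prod_{x\in\xi}\bigl(1-h_2(x,y)\bigr).
\end{gather*}
The random functions $u$ and $v$ are independent, take values in $[0,e^{1/4}]$, and have mean $1$ at each point. They can only decrease when points are added to $\xi$ or $\zeta$. Consider the random measures
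$$A=\sum_{x\in\xi}4\,r(x)\,u(x)\,\delta_x,\qquad B=\sum_{y\in\zeta}4\,s(y)\,v(y)\,\delta_y,$$
with total masses $a$ and $b$, and define
$$\gamma(C)=E\bigl\{ab\,1_C(A/a,\,B/b);\ ab>0\bigr\}\qquad\text{for Borel }C\subset\Q^2.$$
The law of a Poisson process is a measurable function of its finite intensity, so this construction is measurable in any parameter.

\medskip

\noindent{\em The marginal.} We have $\mu_\gamma=E(A\times B)$. Adding $x$ to $\xi$ and $y$ to $\zeta$ multiplies $u(x)\,v(y)$ by $(1-h_1(x,y))(1-h_2(x,y))$. By the Mecke formula, the density of $\mu_\gamma$ with respect to $\pi$ is
$$\bigl(1-h(x,y)\bigr)\,E\,u(x)\,E\,v(y)=1-h(x,y).$$

\medskip

\noindent{\em Moments of the weights.} Put
$$K(x,x')=\int h_1(x,y)\,h_1(x',y)\,\beta^*(dy),\quad L(y,y')=\int h_2(x,y)\,h_2(x,y')\,\alpha^*(dx).$$
By \eqref{quarter}, $K\le1/4$ and $L\le1/4$. Also,
\begin{equation}\label{kernel}
\int K\,d(\alpha\times\alpha)=\int\frac{\bigl(\int h_1(x,y)\,\alpha(dx)\bigr)^2}{4\,s(y)}\,\beta(dy)\le\frac\rho4,
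\end{equation}
and in the same way $\int L\,d(\beta\times\beta)\le\rho/4$. For $t_j\in[0,1]$, Bonferroni's inequalities give
$$0\le\prod_j(1-t_j)-1+\sum_jt_j\le\sum_{j<l}t_jt_l.$$
Taking $t_j=h_1(x_j,y)$ and using the first Poisson identity, we obtain
\begin{equation}\label{moments}
1\le E\prod_ju(x_j)\le\exp\sum_{j<l}K(x_j,x_l).
\end{equation}
The same holds for $v$, with $L$ in place of $K$.

\medskip

\noindent{\em The joint law.} We have $\lambda_\gamma=E\bigl\{(A\times B\times A\times B)/(ab);\,ab>0\bigr\}$. Fix $(x,y,x',y')$ and put
\begin{gather*}
F=\bigl(1-h(x,y)\bigr)\bigl(1-h(x,y')\bigr)\bigl(1-h(x',y)\bigr)\bigl(1-h(x',y')\bigr),\\
V=u(x)\,u(x')\,v(y)\,v(y'),\\
a_0=4e^{1/4}\bigl(r(x)+r(x')\bigr),\qquad b_0=4e^{1/4}\bigl(s(y)+s(y')\bigr).
\end{gather*}
If $x,x'$ are added to $\xi$ and $y,y'$ to $\zeta$, then $V$ becomes $FV$, and the two total masses become at most $a+a_0$ and $b+b_0$. In $\lambda_\gamma$, keep only the terms coming from two distinct points of $\xi$ and two distinct points of $\zeta$. The Mecke formula yields $\lambda_\gamma\ge FJ\cdot(\pi\times\pi)$, where
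$$J=E\Bigl\{\frac{V}{(a+a_0)(b+b_0)}\Bigr\}.$$
By the inequality of arithmetic and geometric means, $1/(z_1z_2)\ge3-z_1-z_2$ for $z_1,z_2>0$. Since $E(V)\ge1$ by \eqref{moments},
$$J\ge\frac J{E(V)}\ge3-\frac{E(Va)+E(Vb)}{E(V)}-a_0-b_0\ge3-E(Va)-E(Vb)-a_0-b_0.$$
By the Mecke formula for $\xi$, the monotonicity of $v$, and \eqref{moments},
\begin{align*}
E(Va)&\le E\bigl\{v(y)\,v(y')\bigr\}\int E\bigl\{u(x)\,u(x')\,u(z)\bigr\}\,\alpha(dz)\\
&\le\int\exp\bigl\{L(y,y')+K(x,x')+K(x,z)+K(x',z)\bigr\}\,\alpha(dz).
\end{align*}
The exponent lies in $[0,1]$, where $e^t\le1+2t$. Hence, by \eqref{kernel}, $E(Va)\le1+R_1$ for a function $R_1\ge0$ of $(x,y,x',y')$ with $\int R_1\,d(\pi\times\pi)\le2\rho$. Likewise, $E(Vb)\le1+R_2$ with $R_2\ge0$ and $\int R_2\,d(\pi\times\pi)\le2\rho$.

Thus $J\ge1-R$, where $R=R_1+R_2+a_0+b_0$. As $0\le F\le1$, we get $(1-FJ)^+\le1-F+R$. Therefore,
$$\Delta(\pi\times\pi,\,\lambda_\gamma)\le\int(1-F+R)\,d(\pi\times\pi)\le4\rho+4\rho+32\,e^{1/4}\rho\le50\,\rho.$$
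\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
Write $t=\epsilon^{-1/(p-1)}\ge1$ and $\psi=\psi_p(\epsilon)=1-e^{-p/t}$. We repeatedly use the concavity inequality
\begin{equation}\label{concave}
1-e^{-cz}\ge c\,(1-e^{-z})\qquad\text{for }0\le c\le1,\ z\ge0.
\end{equation}

\medskip

\noindent{\em Upper bounds.} We first show that, for each integer $n\ge1$,
\begin{equation}\label{upper}
\omega_p(\epsilon)\le1-(1-1/n)^{p-2}+50\,n^{p-2}\epsilon,
\end{equation}
with the convention $0^0=1$. Let $\dtv(\mu,\mu_0)\le\epsilon$ and $\lambda_0=\lambda_{\gamma_0}$, where $\mu_{\gamma_0}=\mu_0$. Write $\mu\wedge\mu_0=(1-h)\,\mu_0$ with $h:\R^p\to[0,1]$ Borel. Then $\int h\,d\mu_0\le\epsilon$.

Draw $q$ from $\gamma_0$. Given $q$, draw independent variables $Z_{ij}\sim q_i$ for $3\le i\le p$ and $1\le j\le n$. Let $\widehat q_i=n^{-1}\sum_j\delta_{Z_{ij}}$ and $\widehat q=(q_1,q_2,\widehat q_3,\ldots,\widehat q_p)$. Since $E(\widehat q_i\mid q)=q_i$ and $E(\widehat q_i\times\widehat q_i\mid q)\ge(1-1/n)\,q_i\times q_i$,
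\begin{equation}\label{sampling}
E(\pi_{\widehat q})=\mu_0\qquad\text{and}\qquad\widehat\lambda:=E(\pi_{\widehat q}\times\pi_{\widehat q})\ge(1-1/n)^{p-2}\lambda_0.
\end{equation}
Define
$$h^*(x_1,x_2)=\max_{j_3,\ldots,j_p}h(x_1,x_2,Z_{3j_3},\ldots,Z_{pj_p}),\qquad\rho=\int h^*\,d(q_1\times q_2).$$
(If $p=2$, then $\widehat q=q$ and $h^*=h$.) Bounding the maximum by the sum gives $E(\rho)\le n^{p-2}\epsilon$.

Let $\gamma^*$ be the random measure on $\Q^2$ given by Lemma \ref{two} for $q_1$, $q_2$ and $h^*$, and put
$$\gamma_1=E\bigl\{\gamma^*\times\delta_{(\widehat q_3,\ldots,\widehat q_p)}\bigr\}.$$
Since $h^*(x_1,x_2)\ge h(x)$ for $\pi_{\widehat q}$-almost all $x$,
$$\mu_{\gamma_1}=E\bigl\{(1-h^*)\,\pi_{\widehat q}\bigr\}\le(1-h)\,\mu_0\le\mu.$$
By Lemma \ref{two} and convexity, $\Delta(\widehat\lambda,\lambda_{\gamma_1})\le50\,E(\rho)$. Let $\gamma_2$ be the image of $\mu-\mu_{\gamma_1}$ under $x\mapsto(\delta_{x_1},\ldots,\delta_{x_p})$. Then $\lambda=\lambda_{\gamma_1+\gamma_2}$ belongs to $\K(\mu)$, and
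$$\dtv(\lambda_0,\lambda)\le\Delta(\lambda_0,\widehat\lambda)+\Delta(\widehat\lambda,\lambda_{\gamma_1}).$$
In view of \eqref{sampling}, this proves \eqref{upper}.

\medskip

\noindent Now take $n=\lfloor t\rfloor\ge t/2$. Then $n^{p-2}\epsilon\le1/t$, and \eqref{upper} gives
$$\omega_p(\epsilon)\le\frac{2(p-2)+50}t\le\frac{25\,p}t.$$
Since $\omega_p(\epsilon)\le1$ and $\psi\ge(1-e^{-1})\min(1,p/t)$, it follows that $\omega_p(\epsilon)\le40\,\psi$.

Next, let $p>4$. If $t\le\sqrt p$, then $\omega_p(\epsilon)/\psi\le(1-e^{-\sqrt p})^{-1}$. If $t>\sqrt p$, then $-\log(1-1/n)\le1/(n-1)\le1/(t-2)$. Hence, by \eqref{upper} and \eqref{concave},
$$\omega_p(\epsilon)\le1-e^{-p/(t-2)}+\frac{50}t\le\Bigl(\frac{\sqrt p}{\sqrt p-2}+\frac{80}{\sqrt p}\Bigr)\,\psi.$$
Therefore, $\limsup_p\,\sup_\epsilon\,\omega_p(\epsilon)/\psi_p(\epsilon)\le1$.

\medskip

\noindent{\em Lower bounds.} We use the usual random construction of a dense hypergraph without large complete partite subgraphs; cf. \cite{ERD}. Let $N=\lceil2^9p^2t\rceil$, so that $N\le2^{10}p^2t$ and $\epsilon N^p\ge2$. Let $H$ consist of $M=\lfloor\epsilon N^p/2\rfloor\ge\epsilon N^p/4$ independent uniform points of $\{1,\ldots,N\}^p$. A product set $J_1\times\ldots\times J_p$ with at least $4pN/\epsilon$ elements avoids $H$ with probability at most $e^{-pN}$, and there are at most $2^{pN}$ product sets. We can thus fix $H$ such that $|H|\le\epsilon N^p/2$ and
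\begin{equation}\label{box}
(J_1\times\ldots\times J_p)\cap H=\emptyset\quad\Longrightarrow\quad\prod_i|J_i|<\frac{4pN}\epsilon\le(16p)^3\,t^p.
\end{equation}

Divide $[0,1]$ into $N$ equal intervals, and index the resulting cells of $[0,1]^p$ by $\{1,\ldots,N\}^p$. Let $\mu_0$ be uniform on $[0,1]^p$ and $\lambda_0=\mu_0\times\mu_0$. The uniform law on the cells outside $H$ is within $\epsilon/2$ of $\mu_0$. Hence there is $\mu$, with a $C^\infty$ density supported in the interiors of these cells, such that $\dtv(\mu,\mu_0)\le\epsilon$.

Let $C$ be the set of $(x,\wt x)$ such that, for some $i$, $x_i$ and $\wt x_i$ lie in the same interval. By \eqref{concave}, $\psi\ge(1-e^{-p})/t\ge1/(2t)$. So
$$\lambda_0(C)\le\frac pN\le\frac1{2^9p\,t}\le\frac\psi{256\,p}.$$
Now let $\mu_\gamma=\mu$. For $\gamma$-almost all $q$, the measure $\pi_q$ is concentrated on the cells outside $H$. If $J_i$ indexes the intervals charged by $q_i$, then $J_1\times\ldots\times J_p$ avoids $H$. Two independent draws from $q_i$ fall in the same interval with probability at least $1/|J_i|$. By the inequality of the means and \eqref{box},
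$$(\pi_q\times\pi_q)(C^c)\le\exp\Bigl\{-\sum_i\frac1{|J_i|}\Bigr\}\le\exp\Bigl\{-(16p)^{-3/p}\,\frac pt\Bigr\}.$$
By \eqref{concave}, $\lambda_\gamma(C)\ge(16p)^{-3/p}\,\psi$. Consequently,
$$\omega_p(\epsilon)\ge c_p\,\psi,\qquad\text{where}\quad c_p=(16p)^{-3/p}-\frac1{256\,p}.$$
The sequence $c_p$ increases to $1$, and $c_2=32^{-3/2}-1/512>1/300$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regular}]
We alternate the Gaussian smoothing of \cite{DLPR} with the correction given by Theorem \ref{stable}. Let $S_c$ denote convolution with the centered normal law with covariance $cI$, in any dimension. The map $S_c$ does not increase $\dtv$, and $\dtv(S_c\sigma,\sigma)\to0$ as $c\to0$ if $\sigma$ is absolutely continuous. If $\nu\in\K(\mu)$, then $S_c\nu$ is absolutely continuous, and $S_c\nu\in\K(S_c\mu)$, as one sees by replacing each $q_i$ with $S_cq_i$. By Theorem \ref{stable},
\begin{equation}\label{smooth}
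\lim_{c\to0}\ \inf_{\nu'\in\K(\mu)}\dtv(S_c\nu,\nu')=0\qquad\text{for each }\nu\in\K(\mu).
\end{equation}

Fix $\nu_0\in\K(\mu)$ and $\eta\in(0,1)$. Let $k\ge1$, and suppose that an absolutely continuous $\lambda_{k-1}$ and some $\nu_{k-1}\in\K(\mu)$ are given. By \eqref{smooth}, we can choose $c>0$ and $\nu_k\in\K(\mu)$ such that, with $\lambda_k=S_c\nu_{k-1}$,
$$\dtv(S_c\lambda_{k-1},\lambda_{k-1})<\eta\,2^{-k}\qquad\text{and}\qquad\dtv(\lambda_k,\nu_k)<\eta\,2^{-k}.$$
Then $\dtv(\lambda_k,\lambda_{k-1})\le\dtv(\nu_{k-1},\lambda_{k-1})+\eta\,2^{-k}$, so that
$$\sum_{k\ge1}\dtv(\lambda_k,\lambda_{k-1})\le\dtv(\lambda_0,\nu_0)+2\eta.$$
Hence $\lambda_k$ converges in total variation to an absolutely continuous law $\lambda_\infty$. The $\nu_k$ have the same limit, so $\lambda_\infty\in\K(\mu)$ by Lemma \ref{compact}. Let $\lambda^*$ be the law with density \eqref{series}. Then $\lambda=(1-\eta)\lambda_\infty+\eta\,\lambda^*$ belongs to $\K_r(\mu)$, and
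$$\dtv(\lambda_0,\lambda)\le\dtv(\lambda_0,\nu_0)+3\eta.$$
Since $\nu_0$ and $\eta$ are arbitrary, the two infima are equal.

Finally, let $\nu\in\K(\mu)$. By what we have just proved, \eqref{smooth} remains true with the infimum taken over $\K_r(\mu)$. Since $S_c\nu\to\nu$ weakly, $\nu$ is a weak limit of elements of $\K_r(\mu)$.
\end{proof}

\end{document}
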